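\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oP}{\overline{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Sharp stability estimates for Abel inversion]
{Asymptotically sharp stability estimates for the inversion of Abel's transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{45E10, 65R32, 65J20}
\keywords{Abel inversion, Jacobi polynomials, Discrepancy principle, Optimal recovery, Stability estimates}

\begin{abstract}
We study the inversion of the Abel transform $g=Af$ on $(0,1)$ when the error on $g$ is at most a known
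$\eps$ in the Chebyshev-weighted $L^2$ norm. For $g$ with $k>1$ derivatives in that space, subject to
compatibility conditions at the origin, De Micheli obtained the error $O(\eps^{1-1/k})$ with a
truncation depending on $k$. We give one method which, for every integer $k\geqslant1$ and with $g(0)=0$
as the only boundary condition, has error at most
$(2\pi)^{-1/2}M^{1/(2k)}(2\eps)^{1-1/(2k)}+2\eps\sqrt{(k+1)/\pi}$,
where $M$ bounds the weighted norm of $g^{(k)}$. The method uses neither $k$ nor $M$.
As $\eps\to0$, the exponent is optimal, and the leading constant is optimal among methods having the
optimal order for all $k$. When $k$ and $M$ are known, the minimax error is asymptotic to the same
expression with $\eps$ in place of $2\eps$. These results are proved for Abel operators of every order
$0<\alpha<1$, with a weight depending on $\alpha$. For $\alpha=1/2$ the coefficients come from one Fast
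Fourier Transform, and the number of samples needed is of optimal order.
\end{abstract}

\maketitle

\section{Introduction}
\label{se:introduction}

We are concerned with the stable solution of the first-kind integral equation
\begin{equation}
g(x)=(I^\alpha f)(x)\doteq\frac1{\Gamma(\alpha)}\int_0^x\frac{f(y)}{(x-y)^{1-\alpha}}\,\rmd y
\qquad(0<x<1),
\label{1.1}
\end{equation}
where $0<\alpha<1$ and $f\in L^2(0,1)$. The classical Abel transform is $A=\sqrt\pi\,I^{1/2}$. It links
a radial profile to its line-of-sight integrals, and so occurs in plasma diagnostics, tomography and
radio occultation \cite{GV}. Since $I^\alpha$ is compact, its inverse is unbounded, and the attainable
accuracy depends on both the noise and the smoothness. Throughout, the measured function
$g^{(\eps)}$ is assumed to satisfy, with $\eps>0$ known,
\begin{equation}
\|g-g^{(\eps)}\|_\mu\leqslant\eps,\qquad
\|u\|_\mu^2\doteq\int_0^1u^2\,\rmd\mu,\qquad
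\rmd\mu\doteq\frac{\rmd x}{[x(1-x)]^{\alpha}}.
\label{1.2}
\end{equation}

Our starting point is the work of De Micheli \cite{DM} on the equation $g=Af$. Its Theorem~1 obtains
the Legendre coefficients of $f$ from one Fourier transform of the data. Its Theorem~5 shows that the
Legendre series cut at $N=c\,\eps^{-1/k}$ has $L^2$-error $O(\eps^{1-1/k})$ if $k>1$ and
$\|g\|_{H^k_\mu}\doteq\sum_{j\leqslant k}\|g^{(j)}\|_\mu$ is finite. The proof also uses the
compatibility conditions
\begin{equation}
\lim_{t\to0}\frac{\rmd^j}{\rmd t^j}\,g\Big(\sin^2\frac t2\Big)=0\qquad(j=0,\dots,k-1),
\label{1.3}
\end{equation}
which cannot be dropped for that method (see Remark~\ref{rem:sat}).

Orthogonal polynomials were also applied to \eqref{1.1} in \cite{AK,BR}. The singular system of
$I^\alpha$ for the norm \eqref{1.2} is due to Gorenflo and Tuan \cite{GT}. Together with standard
regularization theory \cite{EHN}, it already raises the above exponent to $1-1/(2k)$ as long as
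\eqref{1.3} is kept. Optimal orders in Hilbert scales were obtained by Gorenflo and Yamamoto \cite{GY}
and by Della Valle and Pouchol \cite{DP}. These two works allow unweighted noise and more general
kernels, which we do not treat, but their scales carry boundary conditions and their constants are not
identified. For related optimal orders in numerical differentiation see \cite{SS,Tyni}. In the abstract
theory, exactly optimal methods are known when the a priori class is given \cite{MM,V87}, while the
discrepancy principle is known to give the optimal order on source sets \cite{NST}.

Here we determine the best accuracy, including its leading constant, on ordinary Sobolev classes. For
$g=Af$ our result reads as follows. There is a reconstruction $\tilde f$, depending only on
$g^{(\eps)}$ and $\eps$, such that
\begin{equation}
\|f-\tilde f\|_{L^2(0,1)}\leqslant
\frac{1}{\sqrt{2\pi}}\,\|g^{(k)}\|_\mu^{\frac1{2k}}\,(2\eps)^{1-\frac1{2k}}
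+2\eps\sqrt{\frac{k+1}{\pi}}
\label{1.4}
\end{equation}
for all integers $k\geqslant1$ and all $g\in H^k_\mu$ with $g(0)=0$. On a ball of $H^k_\mu$, as
$\eps\to0$, a method which knows $k$ and the radius can replace $2\eps$ by $\eps$ in the leading term,
and can do no better. A method which has the optimal order for all $k$ cannot lower the leading term.

In Section~\ref{se:inversion} we replace the singular system by a basis in which both the norm of $f$
and the smoothness of $g$ are controlled with the right constants and without \eqref{1.3}.
Section~\ref{se:regularization} defines the regularized solution and proves the main result,
Theorem~\ref{the:main}, for all $0<\alpha<1$. That theorem also gives the exact constants when
smoothness is assumed of $f$ rather than of $g$; in that case the Legendre basis is retained.
Section~\ref{se:numerical} deals with the algorithm and with sampled data for $\alpha=1/2$.

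\section{Inversion of the Abel transform by a Jacobi expansion}
\label{se:inversion}

Put $E\doteq(0,1)$, $w\doteq[x(1-x)]^{-\alpha}$ and $t_+\doteq\max(t,0)$. Functions on $E$ are real, and
$\|\cdot\|$ is the norm of $L^2(E)$. Since $w\geqslant4^\alpha$,
\begin{equation}
2^\alpha\|u\|\leqslant\|u\|_\mu.
\label{2.1}
\end{equation}
Let $p_n^{a,b}$ be the orthonormal polynomials on $E$, with positive leading coefficients, for the
weight $(1-x)^ax^b$, and let $\oP_n\doteq p_n^{0,0}$. The classical formula
$(p_n^{a,b})'=\sqrt{n(n+a+b+1)}\,p_{n-1}^{a+1,b+1}$ (see \cite[Ch.~IV]{Szego}) gives, for every
polynomial $h=\sum h_np_n^{a,b}$,
\begin{equation}
\sum_{n\geqslant k}h_n^2\prod_{j=0}^{k-1}(n-j)(n+j+a+b+1)
=\int_0^1|h^{(k)}|^2(1-x)^{a+k}x^{b+k}\,\rmd x.
\label{2.2}
\end{equation}
Each of the systems
\[
\psi_n\doteq x^\alpha p_n^{-\alpha,\alpha}\quad(n\geqslant0),\qquad\qquad
\phi_n\doteq x\,p_{n-1}^{-\alpha,2-\alpha}\quad(n\geqslant1)
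\]
is an orthonormal basis of $L^2_\mu(E)$. The second one orthonormalizes the polynomials vanishing at
the origin, a construction familiar from spectral methods \cite{Livermore}. For $g\in L^2_\mu(E)$ we
write $b_n\doteq(g,\psi_n)_\mu$ and $\beta_n\doteq(g,\phi_n)_\mu$.

The singular value decomposition of \cite{GT}, transferred to $E$, is
\begin{equation}
I^\alpha\oP_n=\kappa_n^{-1/2}\psi_n,\qquad
\kappa_n\doteq\frac{\Gamma(n+1+\alpha)}{\Gamma(n+1-\alpha)}.
\label{2.3}
\end{equation}
Let $\cR\doteq I^\alpha(L^2(E))$, and let $D^\alpha:\cR\to L^2(E)$ be the inverse of $I^\alpha$. By
\eqref{2.3}, $g\in\cR$ if and only if $\sum\kappa_nb_n^2<\infty$, and this sum equals
$\|D^\alpha g\|^2$. For $\alpha=1/2$ and $x=\sin^2(t/2)$, $0<t<\pi$, we have
\begin{equation}
\rmd\mu=\rmd t,\qquad\kappa_n=n+\tfrac12,\qquad
\psi_n=(-1)^n\sqrt{2/\pi}\,\sin(n+\tfrac12)t,
\label{2.4}
\end{equation}
and \eqref{2.3} is equivalent to \cite[Theorem~1]{DM}.

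We shall need the bounds
\begin{equation}
(n-1)_+^{2\alpha}\leqslant\kappa_n\leqslant(n^2+n+1)^\alpha\leqslant\lambda_n\doteq(n+1)^{2\alpha}.
\label{2.5}
\end{equation}
To check them, write $\log\kappa_n=\int_{-\alpha}^\alpha\Psi(n+1+u)\,\rmd u$, where
$\Psi=\Gamma'/\Gamma$ is increasing and concave. The lower bound follows from
$\Psi(z)\geqslant\int_{z-1}^z\Psi=\log(z-1)$ for $z>1$. Concavity gives
$\log\kappa_n\leqslant2\alpha\Psi(n+1)$. The sequence $\Psi(n+1)-\frac12\log(n^2+n+1)$ tends to zero,
and its increments $\frac1n-\operatorname{artanh}\frac{n}{n^2+1}$ are nonnegative because
$\tanh u\geqslant u/(1+u^2)$ for $u\geqslant0$. It is therefore nonpositive, and \eqref{2.5} follows.

The basis $\{\phi_n\}$ does not diagonalize the problem. The next theorem shows that it can
nevertheless take the place of the singular system.

\begin{theorem}
\label{the:exp}
Let $0<\alpha<1$, $g\in L^2_\mu(E)$ and $[g]^2\doteq\sum_{n\geqslant1}\lambda_n\beta_n^2$.
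\begin{itemize}
\item[(i)] We have $g\in\cR$ if and only if $[g]<\infty$. In this case
$D^\alpha g=\sum\beta_nD^\alpha\phi_n$ in $L^2(E)$, and
\begin{equation}
\|D^\alpha g\|\leqslant[g]\leqslant C_\alpha\|D^\alpha g\|.
\label{2.6}
\end{equation}
\item[(ii)] If $k\geqslant1$ is an integer, $g\in H^k(E)$ and $g(0)=0$, then $g\in\cR$ and
\begin{equation}
\sum_{n\geqslant1}(n-k)_+^{2k}\beta_n^2\leqslant4^{\alpha-k}\|g^{(k)}\|^2.
\label{2.7}
\end{equation}
\item[(iii)] If $\alpha=1/2$ and
$\hat G_j\doteq\frac1{2\pi}\int_{-\pi}^\pi g(\sin^2\frac t2)\,e^{-\rmi jt}\,\rmd t$, then
\begin{equation}
\beta_n=(-1)^n\sqrt{\frac{2\pi(2n-1)}{2n+1}}\,
\Big(\hat G_n-\frac1{2n-1}\sum_{|j|<n}\hat G_j\Big).
\label{2.8}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $V$ and $W$ be the linear spans of $\{\phi_n\}$ and $\{\psi_n\}$, respectively. Set
\[
Lu\doteq-w^{-1}\big(x(1-x)wu'\big)',\qquad\tilde Lu\doteq Lu+\frac{1-\alpha}{x}\,u.
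\]
A direct computation gives
\[
Lx^d=d(d+1-2\alpha)x^d-d(d-\alpha)x^{d-1}.
\]
Thus $L$ preserves $\operatorname{span}\{x^\alpha,\dots,x^{\alpha+n}\}$, and $\tilde L$ preserves
$\operatorname{span}\{x,\dots,x^n\}$. Every $u\in V+W$ is smooth on $(0,1]$, with $u=O(x^\alpha)$ and
$u'=O(x^{\alpha-1})$ at the origin. Hence
\[
Q(u,v)\doteq\int_0^1x(1-x)u'v'\,\rmd\mu,\qquad
\tilde Q(u,v)\doteq Q(u,v)+(1-\alpha)\int_0^1\frac{uv}x\,\rmd\mu
\]
are scalar products on $V+W$, and $x(1-x)wu'v$ vanishes at both endpoints. For $v\in V+W$, integration
by parts gives $(Lu,v)_\mu=Q(u,v)$ if $u\in W$, and $(\tilde Lu,v)_\mu=\tilde Q(u,v)$ if $u\in V$.
So $L$ on $W$ and $\tilde L$ on $V$ are both triangular and symmetric, whence
\[
\begin{aligned}
L\psi_n&=\ell_n\psi_n,&\qquad\ell_n&\doteq(n+\alpha)(n+1-\alpha),\\
\tilde L\phi_n&=\tilde\ell_n\phi_n,&\qquad\tilde\ell_n&\doteq n(n+1-2\alpha).
\end{aligned}
\]
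For $g\in V+W$, Bessel's inequality for $Q$ and $\tilde Q$ now reads
\begin{equation}
\sum\ell_nb_n^2\leqslant Q(g,g),\qquad\sum\tilde\ell_n\beta_n^2\leqslant\tilde Q(g,g).
\label{2.9}
\end{equation}
Equality holds in the first relation if $g\in W$, and in the second if $g\in V$. Since
$Q(g,g)\leqslant\tilde Q(g,g)$, $\ell_n\geqslant n^2+n$, $\tilde\ell_n+1\leqslant(n+1)^2$ and
$\sum b_n^2=\sum\beta_n^2$, we get
\begin{equation}
\sum(n^2+n+1)b_n^2\leqslant\sum(n+1)^2\beta_n^2\qquad(g\in V).
\label{2.10}
\end{equation}
For the opposite direction, let $g\in W$ and $J\doteq\int_0^1g^2(1-x)x^{-1}\rmd\mu$. Integrating the
derivative of $(1-x)wg^2$ over $E$ yields
\[
\alpha J+(1-\alpha)\|g\|_\mu^2=2\int_0^1(1-x)gg'\,\rmd\mu\leqslant2\sqrt{J\,Q(g,g)}.
\]
Hence $J\leqslant4\alpha^{-2}Q(g,g)$. As
$\tilde Q(g,g)=Q(g,g)+(1-\alpha)(J+\|g\|_\mu^2)$, it follows from \eqref{2.9} that
\begin{equation}
\sum(n+1)^2\beta_n^2\leqslant C'_\alpha\sum(n+1)^2b_n^2\qquad(g\in W).
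\label{2.11}
\end{equation}

We next use Heinz's inequality in the following form. Let $U$ be unitary on $\ell^2$, let $S,T$ be
positive diagonal matrices, and suppose that $\|SUz\|_{\ell^2}\leqslant\|Tz\|_{\ell^2}$ for all
finitely supported $z$. Then $\|S^\alpha Uz\|_{\ell^2}\leqslant\|T^\alpha z\|_{\ell^2}$ for such $z$.
(This is the three lines theorem for $\zeta\mapsto\langle S^\zeta UT^{-\zeta}z,z'\rangle$, with $z,z'$
finitely supported.) Apply it to the changes of basis in \eqref{2.10} and \eqref{2.11}. In view of
\eqref{2.5}, the result is
\[
\sum\kappa_nb_n^2\leqslant[g]^2\quad(g\in V),\qquad\qquad
[g]^2\leqslant C_\alpha^2\sum\kappa_nb_n^2\quad(g\in W).
\]
Both inequalities extend to every $g\in L^2_\mu(E)$: apply them to the partial sums of $g$ in the
corresponding basis and use Fatou's lemma. This proves the description of $\cR$ and \eqref{2.6}.
Applying \eqref{2.6} to the tails of $\sum\beta_n\phi_n$ gives the expansion of $D^\alpha g$.

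(ii) Suppose first that $g=xh$ with $h$ a polynomial, and put $u=h^{(k-1)}$. Then $g^{(k)}=xu'+ku$, and
integration by parts gives
\[
\|g^{(k)}\|^2=\|xu'\|^2+k(k-1)\|u\|^2+k\,u(1)^2\geqslant\|xh^{(k)}\|^2.
\]
Also $h=\sum\beta_np_{n-1}^{-\alpha,2-\alpha}$, so by \eqref{2.2}
\[
\sum_{n>k}\beta_n^2\prod_{j=0}^{k-1}(n-1-j)(n+j+2-2\alpha)
=\int_0^1[x(1-x)]^{k-\alpha}|xh^{(k)}|^2\,\rmd x.
\]
The product is at least $(n-k)^{2k}$, and $x(1-x)\leqslant1/4$. This proves \eqref{2.7} for
polynomials. In general, approximate $g^{(k)}$ in $L^2(E)$ by polynomials and integrate $k$ times,
keeping the values $g^{(j)}(0)$, $j<k$. The resulting polynomials vanish at $0$ and converge uniformly
to $g$, so Fatou's lemma gives \eqref{2.7}. In particular $[g]<\infty$.

(iii) With $x=\sin^2(t/2)$, consider $\cos nt-(2n-1)^{-1}\sum_{|j|<n}e^{\rmi jt}$. This is a polynomial
in $x$ of degree $n$ which vanishes at $0$, and its leading coefficient has sign $(-1)^n$. Its scalar
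product in $L^2_\mu(E)$ with a polynomial $v$ of lower degree is $-\pi v(0)/(2n-1)$, and its squared
norm is $\frac\pi2+\frac{\pi}{2n-1}$. Therefore
\begin{equation}
\phi_n=(-1)^n\sqrt{\frac{2(2n-1)}{\pi(2n+1)}}\,
\Big(\cos nt-\frac1{2n-1}\sum_{|j|<n}e^{\rmi jt}\Big),
\label{2.12}
\end{equation}
and \eqref{2.8} follows.
\end{proof}

\section{Regularization and sharp stability estimates}
\label{se:regularization}

Let $\{\chi_n\}$ be either of the bases $\{\phi_n\}$ and $\{\psi_n\}$. By \eqref{2.3}, \eqref{2.5} and
Theorem~\ref{the:exp}(i), in both cases
\begin{equation}
\|D^\alpha u\|^2\leqslant\sum\lambda_n(u,\chi_n)_\mu^2\qquad(u\in\cR),
\label{3.1}
\end{equation}
and $\cR$ consists exactly of those $u\in L^2_\mu(E)$ for which the sum is finite. With
$y_n\doteq(g^{(\eps)},\chi_n)_\mu$ and $\gamma\geqslant0$, define
\begin{equation}
f_\gamma^{(\eps)}\doteq\sum_n\min\Big(1,\frac\gamma{\lambda_n}\Big)\,y_n\,D^\alpha\chi_n.
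\label{3.2}
\end{equation}
The series converges in $L^2(E)$ by \eqref{3.1}. If $\|g^{(\eps)}\|_\mu\leqslant\eps$, put
$\gamma_*=0$. Otherwise let $\gamma_*>0$ be the solution of
\begin{equation}
\sum_n\Big(1-\frac\gamma{\lambda_n}\Big)_+^2y_n^2=\eps^2.
\label{3.3}
\end{equation}
The solution exists and is unique: the left side is continuous, goes from $\|g^{(\eps)}\|_\mu^2$ to
$0$, and decreases strictly while it is positive. Our regularized solution is
$f_*^{(\eps)}\doteq f_{\gamma_*}^{(\eps)}$.

The multiplier in \eqref{3.2} is the modified Tikhonov filter (see, e.g., \cite{FR}). Equation
\eqref{3.3} is Morozov's discrepancy principle with no safety factor, that is, at the critical level
studied by Vainikko \cite{V83}. Error bounds with a doubled noise level are classical for Morozov's
method on one fixed class \cite{EHN}. What we need is a bound of this kind for all classes at once.

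\subsection{Stability estimates}

\begin{proposition}
\label{pro:oracle}
Let $f\in L^2(E)$, $g=I^\alpha f$ and $a_n\doteq(g,\chi_n)_\mu$, and assume \eqref{1.2}. For every
$c>0$,
\begin{align}
\|f-f_c^{(\eps)}\|^2&\leqslant c\,\eps^2+\sum(\lambda_n-c)_+a_n^2,\label{3.4}\\
\|f-f_*^{(\eps)}\|^2&\leqslant c\,(2\eps)^2+\sum(\lambda_n-c)_+a_n^2.\label{3.5}
\end{align}
In particular, $f_*^{(\eps)}\to f$ in $L^2(E)$ as $\eps\to0$.
\end{proposition}

\begin{proof}
For a given $\gamma\geqslant0$ put
\[
v_n=\min(1,\gamma/\lambda_n)y_n,\quad r_n=y_n-v_n,\quad e_n=a_n-v_n,\quad\xi_n=y_n-a_n=r_n-e_n.
\]
Then $\sum\xi_n^2\leqslant\eps^2$, and $\|f-f_\gamma^{(\eps)}\|^2\leqslant\sum\lambda_ne_n^2$ by
\eqref{3.1}. With $\rho_n\doteq(\lambda_n-\gamma)_+$ we have $\gamma r_n=\rho_nv_n$. Consequently
\[
\gamma\xi_n^2+\rho_na_n^2=\gamma(r_n-e_n)^2+\rho_n(v_n+e_n)^2
=(\gamma+\rho_n)e_n^2+\gamma r_n^2+\rho_nv_n^2.
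\]
Since $\gamma+\rho_n\geqslant\lambda_n$, summation gives
\begin{equation}
\sum\lambda_ne_n^2\leqslant\gamma\Big(\eps^2-\sum r_n^2\Big)+\sum(\lambda_n-\gamma)_+a_n^2.
\label{3.6}
\end{equation}
Taking $\gamma=c$ proves \eqref{3.4}.

Now take $\gamma=\gamma_*$, so that $\sum r_n^2\leqslant\eps^2$, with equality if $\gamma_*>0$. If
$c\leqslant\gamma_*$, then \eqref{3.5} follows from \eqref{3.6}. If $c>\gamma_*$, put
$\tau_n\doteq(\lambda_n-c)_+\leqslant\rho_n$. From $\rho_nv_n=\gamma r_n$ we get
$\tau_nv_n=c\,\theta_nr_n$ for some $\theta_n\in[0,1]$. Hence
\[
\tau_n(e_n^2-a_n^2)=-\tau_n(2e_nv_n+v_n^2)\leqslant-2c\,\theta_nr_ne_n\leqslant c\,(2r_n-e_n)^2,
\]
where the last step holds because $|4-2\theta_n|\leqslant4$. As $e_n=r_n-\xi_n$ and
$2r_n-e_n=r_n+\xi_n$, we conclude that
\[
\lambda_ne_n^2\leqslant c\,e_n^2+\tau_ne_n^2\leqslant2c\,(r_n^2+\xi_n^2)+\tau_na_n^2.
\]
Summing over $n$ proves \eqref{3.5}. For the last assertion let $\eps\to0$ and then $c\to\infty$,
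using $\sum\lambda_na_n^2<\infty$.
\end{proof}

Fix an integer $k\geqslant1$ and $M>0$. We consider two kinds of smoothness, each with its own basis
and its own index $s$.
\begin{itemize}
\item[(D)] \emph{Smooth data.} Here $\chi_n=\phi_n$, $s=k$, and
\[
\cK_k(M)\doteq\{D^\alpha g:\ g\in H^k(E),\ g(0)=0,\ 2^\alpha\|g^{(k)}\|\leqslant M\}.
\]
\item[(S)] \emph{Smooth solution.} Here $\chi_n=\psi_n$, $s=k+\alpha$, and
\[
\cK_k(M)\doteq\{f\in H^k(E):\ 2^\alpha\|f^{(k)}\|\leqslant M\}.
\]
\end{itemize}
In case (S) the series \eqref{3.2} is a Legendre series. In case (D), by \eqref{2.1}, the last
condition holds whenever $\|g^{(k)}\|_\mu\leqslant M$. In particular, $\cK_k(M)$ then contains the ball
\[
\cK_k^\mu(M)\doteq\{D^\alpha g:\ g(0)=0,\ \|g\|_{H^k_\mu}\leqslant M\}
\]
for the norm used in \cite{DM}. All our estimates are expressed through the function
\begin{equation}
B(\sigma)\doteq\sigma\Big[\frac12\Big(\frac M\sigma\Big)^{1/s}+k+1\Big]^\alpha
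\leqslant2^{-\alpha}M^{\alpha/s}\sigma^{1-\alpha/s}+(k+1)^\alpha\sigma.
\label{3.7}
\end{equation}
Note that $B(\sigma)\sim2^{-\alpha}M^{\alpha/s}\sigma^{1-\alpha/s}$ as $\sigma\to0$. The next lemma is a
Lagrange multiplier argument of the kind used in optimal recovery \cite{MM}.

\begin{lemma}
\label{lem:tangent}
In either case, for each $\sigma>0$ there is $c(\sigma)>0$, depending only on $\alpha,k,s,M,\sigma$,
such that
\[
c(\sigma)\,\sigma^2+\sum(\lambda_n-c(\sigma))_+a_n^2\leqslant B(\sigma)^2
\qquad\text{for all }f\in\cK_k(M).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\sum(n-k)_+^{2s}a_n^2\leqslant4^{-s}M^2.
\label{3.8}
\end{equation}
In case (D) this follows from \eqref{2.7}. In case (S) the Legendre coefficients of $f$ are
$\sqrt{\kappa_n}\,a_n$. Formula \eqref{2.2} with $a=b=0$ and the density of polynomials in $H^k(E)$ give
$\sum(n-k)_+^{2k}\kappa_na_n^2\leqslant4^{-k}\|f^{(k)}\|^2\leqslant4^{-s}M^2$.
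Since $\kappa_n\geqslant(n-k)_+^{2\alpha}$ by \eqref{2.5}, we obtain \eqref{3.8}.

The function $(u^{1/(2s)}+k+1)^{2s}$ of $u\geqslant0$ has the decreasing derivative
$(1+(k+1)u^{-1/(2s)})^{2s-1}$. Its power $F(u)\doteq(u^{1/(2s)}+k+1)^{2\alpha}$, of exponent
$\alpha/s<1$, is therefore increasing and concave. Put
\[
u_0\doteq4^{-s}M^2/\sigma^2,\qquad c(\sigma)\doteq F(u_0)-u_0F'(u_0)\geqslant F(0)>0.
\]
Then $\lambda_n\leqslant F((n-k)_+^{2s})\leqslant c(\sigma)+F'(u_0)(n-k)_+^{2s}$. By \eqref{3.8}, the
quantity to be estimated is at most
$\sigma^2[c(\sigma)+u_0F'(u_0)]=\sigma^2F(u_0)=B(\sigma)^2$.
\end{proof}

\subsection{Lower bounds and optimality}

The extremal data are wave packets concentrated near $x=1/2$, where the weight $w$ is smallest.

\begin{proposition}
\label{pro:lower}
In either case, with $k$ and $M$ fixed,
\[
\liminf_{\sigma\to0}\frac1{B(\sigma)}
\sup\{\|f\|:\ f\in\cK_k(M),\ \|I^\alpha f\|_\mu\leqslant\sigma\}\geqslant1.
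\]
In case \textup{(D)} the same holds for $\cK_k^\mu(M)$.
\end{proposition}

\begin{proof}
Let $I_\pm^\theta$, $0<\theta<1$, be the left and right fractional integrals on $\R$. For
$v\in C_0^\infty(E)$, the Fourier transform of $I^\theta_\pm v'$ has modulus
$|\xi|^{1-\theta}|\hat v(\xi)|$ \cite[\S7.1]{SKM}. By Plancherel's theorem and H\"older's inequality,
\[
\|I_\pm^\theta v'\|_{L^2(\R)}\leqslant\|v\|^\theta\|v'\|^{1-\theta}.
\]
Let $0\neq u\in C_0^\infty(E)$, let $g$ be a nonzero multiple of $u'$, and let $f=D^\alpha g$. Then
$f=I_+^{1-\alpha}g'$ on $E$, so that $f^{(k)}=I_+^{1-\alpha}g^{(k+1)}$. Moreover
$\|g\|^2=\int_0^1f\,I_-^\alpha g\,\rmd x$. The preceding inequality thus gives
\begin{equation}
\|f^{(k)}\|\leqslant\|g^{(k)}\|^{1-\alpha}\|g^{(k+1)}\|^\alpha,\qquad
\|f\|\geqslant\|g\|\Big(\frac{\|u'\|}{\|u\|}\Big)^\alpha.
\label{3.9}
\end{equation}

Fix $0<\delta<1/2$ and $0\neq\zeta\in C_0^\infty(\frac12-\delta,\frac12+\delta)$. The ratio
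$q\doteq\|\zeta\|/\|\zeta\|_\mu$ satisfies
$(\frac14-\delta^2)^{\alpha/2}\leqslant q\leqslant2^{-\alpha}$. Choose
\[
\omega=(1-\delta)(M/\sigma)^{1/s},\qquad u=\zeta(x)\sin\omega x,\qquad g=\sigma u'/\|u'\|_\mu,
\]
so that $\|g\|_\mu=\sigma$. As $\sigma\to0$, Leibniz's rule and the Riemann--Lebesgue lemma give
$\|u^{(j)}\|\sim\omega^j\|\zeta\|/\sqrt2$ for each $j$, and likewise for $\|\cdot\|_\mu$. Hence
\[
\|g^{(j)}\|\sim q\sigma\omega^j,\qquad\|g^{(j)}\|_\mu\sim\sigma\omega^j.
\]
In case (D) it follows that $\|g\|_{H^k_\mu}\to(1-\delta)^kM$. In case (S), \eqref{3.9} gives
$\limsup2^\alpha\|f^{(k)}\|\leqslant(1-\delta)^sM$. So $f$ lies in the required class for all small
$\sigma$. Finally, by \eqref{3.9},
\[
\|f\|\geqslant(1+o(1))\,q\sigma\omega^\alpha=(1+o(1))\,2^\alpha q(1-\delta)^\alpha B(\sigma),
\]
and $2^\alpha q(1-\delta)^\alpha\to1$ as $\delta\to0$.
\end{proof}

By a \emph{method} we mean any family $R=(R_\eps)_{\eps>0}$ of maps from $L^2_\mu(E)$ to $L^2(E)$,
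linear or not. Its worst-case error on a set $\cK\subset L^2(E)$ is
\[
\cE_\eps(R,\cK)\doteq\sup\{\|f-R_\eps y\|:\ f\in\cK,\ \|I^\alpha f-y\|_\mu\leqslant\eps\}.
\]
We are now ready for the main result.

\begin{theorem}
\label{the:main}
Let $0<\alpha<1$, and consider either case \textup{(D)} or case \textup{(S)}, with the corresponding
basis. The following hold for every integer $k\geqslant1$ and every $M>0$.
\begin{itemize}
\item[(i)] If $f\in\cK_k(M)$ and \eqref{1.2} holds, then $f_*^{(\eps)}$, which is independent of $k$ and
$M$, satisfies for every $\eps>0$
\begin{equation}
\|f-f_*^{(\eps)}\|\leqslant B(2\eps)
=2\eps\Big[\frac12\Big(\frac M{2\eps}\Big)^{1/s}+k+1\Big]^\alpha.
\label{3.10}
\end{equation}
\item[(ii)] The linear method \eqref{3.2} with $\gamma=c(\eps)$ has error at most $B(\eps)$ on
$\cK_k(M)$, and
\[
\inf_R\cE_\eps(R,\cK_k(M))\sim2^{-\alpha}M^{\alpha/s}\eps^{1-\alpha/s}\qquad(\eps\to0).
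\]
\item[(iii)] Every method with $\cE_\eps(R,\{0\})=o(\eps^{1-\alpha/s})$ satisfies
\[
\liminf_{\eps\to0}\frac{\cE_\eps(R,\cK_k(M))}{B(2\eps)}\geqslant1.
\]
This applies in particular to every method whose error has the optimal order on some class
$\cK_{k'}(M')$ with $k'>k$.
\end{itemize}
In case \textup{(D)} all statements remain true with $\cK^\mu$ in place of $\cK$.
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{3.5} and Lemma~\ref{lem:tangent} with $\sigma=2\eps$. The upper bound in
(ii) follows from \eqref{3.4} and the same lemma with $\sigma=\eps$.

Let $\cK$ be the class under consideration. If $f\in\cK$ and $\|I^\alpha f\|_\mu\leqslant\eps$, the
datum $y=0$ is admissible for both $f$ and $-f$. Hence $\cE_\eps(R,\cK)\geqslant\|f\|$ for every $R$,
and Proposition~\ref{pro:lower} with $\sigma=\eps$ completes (ii).

If $f\in\cK$ and $\|I^\alpha f\|_\mu\leqslant2\eps$, the datum $y=\frac12I^\alpha f$ is admissible for
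both $f$ and $0$. Therefore
\[
\cE_\eps(R,\cK)\geqslant\|f\|-\|R_\eps y\|\geqslant\|f\|-\cE_\eps(R,\{0\}),
\]
and Proposition~\ref{pro:lower} with $\sigma=2\eps$ proves the inequality in (iii). The last sentence
of (iii) holds because every class contains $0$ and the exponent in (ii) increases strictly with $k$.
\end{proof}

For the classical equation write $g=Af=I^{1/2}(\sqrt\pi f)$, and set
$\tilde f=\pi^{-1/2}f_*^{(\eps)}$ in case (D). Then \eqref{2.1}, \eqref{3.7} and \eqref{3.10} give
\eqref{1.4}.

\begin{remark}
\label{rem:sat}
The change of basis cannot be replaced by a better choice of truncation index $N=N(\eps)$. Take
$\alpha=1/2$ and $g(x)=x$, which belongs to every $H^k_\mu$. By \eqref{2.4},
$|b_n|=(2\pi)^{-1/2}|\nu(\nu^2-1)|^{-1}$ with $\nu=n+\frac12$. For $g^{(\eps)}=g+\eps\psi_N$, the
Legendre series cut at $N$ has squared error
\[
\kappa_N\eps^2+\sum_{n>N}\kappa_nb_n^2\asymp(N+1)\eps^2+(N+1)^{-4}.
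\]
Whatever $N$ is, the error is thus at least a constant times $\eps^{4/5}$. For $N\asymp\eps^{-1/k}$ it
is at least a constant times $\eps^{2/k}$, so the estimate of \cite[Theorem~5]{DM} fails without
\eqref{1.3} when $k\geqslant4$. For the same $g$, \eqref{3.10} with $k=2$ and $M\to0$ bounds our error
by $2\sqrt3\,\eps$.
\end{remark}

\begin{remark}
Since \eqref{3.10} is explicit in $k$, we may let $k$ depend on $\eps$. Suppose that $g$ is analytic on
$[0,1]$ and $g(0)=0$, so that $\|g^{(k)}\|\leqslant C^{k+1}k!$. Taking $k=\lceil\log(1/\eps)\rceil$ in
case (D) shows that the same method has error $O(\eps\log^\alpha(1/\eps))$.
\end{remark}

\section{Numerical analysis: Algorithm and sampled data}
\label{se:numerical}

In this section $\alpha=1/2$ and we are in case (D). Suppose that only $m$ numbers $z_1,\dots,z_m$ are
measured, with
\begin{equation}
\frac{2\pi}{2m+1}\sum_{j=1}^m|z_j-g(x_j)|^2\leqslant\eps^2,\qquad
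x_j\doteq\sin^2\frac{\pi j}{2m+1}.
\label{4.1}
\end{equation}
Let $g^{(\eps)}$ be the polynomial of degree at most $m$ which vanishes at $0$ and equals $z_j$ at
$x_j$. The corresponding $f_*^{(\eps)}$ is computed in three steps.

\begin{enumerate}
\item[\textbf{1.}] Apply one FFT to $(z_m,\dots,z_1,0,z_1,\dots,z_m)$. This gives the Fourier
coefficients of $g^{(\eps)}(\sin^2\frac t2)$. A running sum in \eqref{2.8} then gives $y_1,\dots,y_m$.
\item[\textbf{2.}] Find $\gamma_*$. Between consecutive $\lambda_n$ the left side of \eqref{3.3} is
quadratic in $\gamma$, with coefficients given by tails of $\sum y_n^2\lambda_n^{-i}$, $i=0,1,2$. This
takes $O(m)$ operations.
\item[\textbf{3.}] By \eqref{2.12} and another running sum, write
$\sum\min(1,\gamma_*/\lambda_n)y_n\phi_n$ as a cosine polynomial. Convert it to the form
$\sum_{n=0}^md_nP_n(\cos t)$, where $P_n$ are the ordinary Legendre polynomials. Then
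\[
f_*^{(\eps)}\Big(\sin^2\frac t2\Big)
=\frac2{\sqrt\pi\,\sin t}\sum_{n=0}^md_n\cos(n+\tfrac12)t\qquad(0<t<\pi).
\]
\end{enumerate}

The last formula is a restatement of the Dirichlet--Mehler integral \cite[\S4.8]{Szego}
\[
P_n(\cos u)=\frac{\sqrt2}\pi\int_0^u\frac{\cos(n+\frac12)t}{\sqrt{\cos t-\cos u}}\,\rmd t.
\]
At fixed precision, the conversion in Step~3 takes at most $O(m\log m)$ operations \cite{AR}, and the
final sum is evaluated at all nodes by an FFT. The total cost is $O(m\log m)$, and this includes the
choice of the regularization parameter.

\begin{proposition}
\label{pro:samples}
Let $\alpha=1/2$ and $m\geqslant k\geqslant1$, and consider case \textup{(D)}. If $f\in\cK_k(M)$ and
\eqref{4.1} holds, then
\begin{equation}
\|f-f_*^{(\eps)}\|\leqslant B(2\eps)+C_kM\,m^{1/2-k}.
\label{4.2}
\end{equation}
Conversely, any reconstruction from the values of $g$ at any $m$ fixed points, even without noise, has
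worst-case error at least $c_kMm^{1/2-k}$ on $\cK_k(M)$. Here $C_k,c_k>0$ depend only on $k$.
\end{proposition}

\begin{proof}
Let $g_m$ be the polynomial of degree at most $m$ interpolating $g$ at $0,x_1,\dots,x_m$. Let $G$ and
$G_m$ be the functions $g$ and $g_m$ composed with $\sin^2(t/2)$. Then $G_m$ is the trigonometric
interpolant of $G$ at $2m+1$ equispaced points. The trapezoidal rule on these points is exact up to
degree $2m$, so \eqref{4.1} says precisely that $\|g^{(\eps)}-g_m\|_\mu\leqslant\eps$.

We claim that $[g-g_m]\leqslant C_kMm^{1/2-k}$, where $C_k$ may change from line to line. Subtracting
from $g$ its Taylor polynomial of degree $k-1$ at $0$ leaves $g-g_m$ unchanged. In proving the claim we
may thus assume that $|g^{(j)}|\leqslant\|g^{(k)}\|$ on $E$ for $j<k$. By the chain rule, $G^{(k)}$ is
the sum of $(\frac12\sin t)^kg^{(k)}(x)$ and of lower derivatives of $g$ with bounded coefficients.
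Since $\rmd x=\frac12\sin t\,\rmd t$, we get $\|G\|_{H^k(S^1)}\leqslant C_kM$, first for polynomials
$g$ and then by density. We use the standard interpolation estimate \cite[\S5.1]{CHQZ}
\[
\|(G-G_m)^{(j)}\|_{L^2(S^1)}\leqslant C_km^{j-k}\|G\|_{H^k(S^1)}\qquad(j=0,1;\ k\geqslant1).
\]
The function $\Delta\doteq G-G_m$ vanishes at $0$, so
\[
(n+\tfrac12)\int_0^\pi\Delta\,\sin(n+\tfrac12)t\,\rmd t=\int_0^\pi\Delta'\cos(n+\tfrac12)t\,\rmd t.
\]
By \eqref{2.4} and the inequalities of Cauchy--Schwarz and Bessel,
\[
\|D^{1/2}(g-g_m)\|^2\leqslant\|\Delta\|_{L^2(0,\pi)}\|\Delta'\|_{L^2(0,\pi)}
\leqslant C_kM^2m^{1-2k}.
\]
The claim now follows from \eqref{2.6}.

Apply \eqref{3.5} with $g_m$ as the exact datum and with $c=c(2\eps)$. Minkowski's inequality,
$(\lambda_n-c)_+\leqslant\lambda_n$ and Lemma~\ref{lem:tangent} give
\[
\|D^{1/2}g_m-f_*^{(\eps)}\|\leqslant B(2\eps)+[g-g_m].
\]
Since $\|f-D^{1/2}g_m\|\leqslant[g-g_m]$, this proves \eqref{4.2}.

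For the converse, choose $m$ of the $2m$ open intervals $(\frac i{2m},\frac{i+1}{2m})$ which contain no
sampling point. Fix $0\neq\zeta\in C_0^\infty(E)$ and let $u(x)=\sum_i\zeta(2mx-i)$, the sum being over
the chosen intervals. Then $\|u^{(j)}\|=2^{-1/2}(2m)^j\|\zeta^{(j)}\|$. Let $g$ be the positive multiple
of $u'$ with $\sqrt2\,\|g^{(k)}\|=M$. By \eqref{3.9}, $\|D^{1/2}g\|\geqslant c_kMm^{1/2-k}$. The
functions $g$ and $-g$ have the same samples, which proves the lower bound.
\end{proof}

Thus a number of samples of order $(M/\eps)^{1/k}$ is necessary and sufficient for the rate
$\eps^{1-1/(2k)}$. If $m\,\eps^{1/k}\to\infty$ as $\eps\to0$, the right side of \eqref{4.2} is
asymptotic to $B(2\eps)$.

\section{Conclusions}
\label{se:conclusions}

For deterministic noise of known level in the norm \eqref{1.2}, and for every $0<\alpha<1$,
Theorem~\ref{the:main} gives the asymptotically exact error of optimal Abel inversion on Sobolev classes
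of integer order, both when the class is known and when the method has to adapt to it. In the setting
of \cite{DM}, the exponent $1-1/k$ becomes $1-1/(2k)$ with the best leading constant, the conditions
\eqref{1.3} reduce to $g(0)=0$, and the case $k=1$ is included. The smoothness need not be known, and the
cost for $m$ samples is $O(m\log m)$. Smooth data and smooth solutions are handled by two different
bases. We have not shown that one method attains the optimal constants on both families, and we have
not considered random noise.

\end{document}
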